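# Tight Bounds for Learned Indexing under Arbitrary Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index locates keys with a model of their distribution, and that model can go out of date as new keys arrive. Zeighami and Shahabi (2024) gave an index for distribution learnable classes whose queries cost $O(\log\log n)$ model calls plus $O(\log(\delta\sqrt n))$ further steps, where $\delta$ measures distribution shift. For any constant shift, this is no better than a B-tree. We remove the dependence on $\delta$ under the same learnability assumption. Our index needs $O(\log\log n)$ model calls and as many further steps per operation, even if the distribution changes completely between insertions. Retraining costs $O(1)$ amortized time for every polynomial-time learner, and deletions are supported. We also prove that the factor $\log\log n$ is necessary. On a class learnable by constant-time histograms, and with no shift, every data structure of near-linear size needs $\Omega(\log\log n)$ expected memory accesses to locate a query drawn from the data distribution.

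## 1 Introduction

A learned index predicts the position of a key with a model and corrects the prediction by a local search (Kraska et al., 2018). On static data from well-behaved distributions, this is provably faster than binary search (Zeighami & Shahabi, 2023; Croquevielle et al., 2024). Updatable learned indexes, such as that of Ding et al. (2020), must also handle keys that do not resemble their training data.

Zeighami & Shahabi (2024), henceforth ZS, introduced *distribution learnability* to study this setting. Their main theorem turns any sufficiently accurate learner into a dynamic index. Its query and insertion times contain a term $\log(\delta\sqrt n)$, which is $\Theta(\log n)$ once $\delta\ge n^{-0.49}$. The guarantee therefore improves on a B-tree only if the shift vanishes as the data grows. To our knowledge it remains the best bound for general learnable classes (see the account in Croquevielle et al., 2026).

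We answer two questions that this theorem leaves open. The cost of distribution shift can be removed entirely. The factor $\log\log n$ cannot be reduced by any data structure of near-linear size, learned or not.

### 1.1 Summary of Results

Keys are drawn independently from distributions $\chi_1,\dots,\chi_n$ and inserted in that order. A model trained on $m$ keys has evaluation time $\mathcal T_m$, size $\mathcal S_m$ and training time $m\mathcal B_m$.

| | Query | Amortized insertion | Condition for linear space |
|---|---|---|---|
| ZS, Theorem 4.1 | $\mathcal T_n\log\log n+\log(\delta\sqrt n)$ | query $+\ \mathcal B_n(\log\log n)^2$ | $\sum_i \mathcal S_{n^{2^{-i}}}/n^{2^{-i}}=O(1)$ |
| **Upper bound**, any $\delta$ | $\mathcal T_{\sqrt n}\log\log n$ | same as query$^\dagger$ | $\mathcal S_m$ polynomial |
| **Lower bound**, $\delta=0$, $\mathcal T_m=O(1)$ | $\Omega(\log\log n)$ | | (holds up to space $n2^{\sqrt{\log n}}$) |

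*Table 1. Expected complexities, with space in words. $\dagger$: for polynomial $\mathcal B_m$; Theorem 4.1 covers every $\mathcal B_m$.*

**Indexing.** Theorem 4.1 eliminates the shift term and, for polynomial-time learners, the training term. With high probability its bound holds for all queries at all times. Queries take $O(\log n)$ time on every input, even if the distributional assumptions fail.

**Lower Bound.** Theorem 3.1 holds in the cell-probe model, so it does not restrict the design of the index. For learners with constant-time models and polynomial training time, the two theorems show that the best general guarantee is $\Theta(\log\log n)$, whatever shift is allowed.

**Deletions and Sorting.** The index supports adversarial deletions, with $n$ counting all insertions so far. ZS left deletions open. The index also sorts independent keys that are not identically distributed.

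Related work, the formal models and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setting

**Setup.** Keys $D_1,\dots,D_n\in[0,1]$ are inserted one at a time, and may repeat. A query *locates* a point $q$: it finds the largest stored key smaller than $q$, or reports that there is none. Exact-match and range queries then follow by walking along the sorted list of keys. We assume $n\ge4$, and logarithms are to base 2 unless marked.

**Data Distribution and Distribution Shift.** The keys are independent, with $D_i\sim\chi_i$ and each $\chi_i$ in a class $\mathfrak X$. The shift is $\delta=\max_{i,j}\|\chi_i-\chi_j\|_{TV}$. We place no restriction on it.

**Problem Definition.** We bound query time, amortized insertion time and space. In the upper bound, the query may be chosen after seeing the data and the index. In the lower bound, it is a fresh sample from the data distribution. Each result thus uses the convention that makes it stronger.

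### 2.2 Learned Indexing

Write $F_\chi(x)=\chi([0,x))$. For a multiset $A$, let $F_A(x)$ be the fraction of its elements smaller than $x$. A model $\hat F\approx F_A$ predicts the rank of $x$ as $|A|\hat F(x)$. Exponential search corrects a prediction that is $k$ positions off in $O(\log(k+2))$ steps.

## 3 Analysis through Distribution Learnability

We begin with the lower bound, which sets the target for the index.

**Lower Bound on Query Time.** For $\alpha\in(0,1]$ and $\rho\ge1$, let $\mathfrak X_{\alpha,\rho}$ be the class of distributions $\chi$ such that

$$\chi(J)\le\rho\,(|J|/|R|)^\alpha\,\chi(R)\qquad\text{for all intervals }J\subseteq R\subseteq[0,1]\text{ with }|R|>0.$$

This is a form of the smoothness condition of Mehlhorn & Tsakalidis (1993).

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for all large $n$. Consider any always-correct, possibly randomized, static index for $n$ keys that uses $S\le n2^{\sqrt{\log n}}$ cells of $w$ bits, where $4\log n\le w\le2^{\sqrt{\log n}}$. There is $\chi\in\mathfrak X_{\alpha,2^{14}}$ such that, for $D_1,\dots,D_n,q$ drawn i.i.d. from $\chi$, locating $q$ reads at least $c_\alpha\log\log n$ cells in expectation.*

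The range of $\alpha$ is sharp. At $\alpha=1$ the density is at most $\rho$, and constant expected time is possible in linear space (Croquevielle et al., 2024). The hard distribution depends on $n$, as is usual for a bound over a class. The theorem concerns locating a query; exact-match queries alone can be answered by hashing.

For the upper bound, we keep the division of ZS into a modeling problem and a model utilization problem.

### 3.1 The Modeling Problem

#### 3.1.1 Defining Distribution Learnability

The following is the definition of ZS for the rank operation, normalized by the sample size.

**Definition 3.2.** A class $\mathfrak X$ is *distribution learnable* with parameters $\mathcal T_m,\mathcal S_m,\mathcal B_m$ if there are an algorithm $\mathcal A$ and constants $\varkappa_1,\varkappa_2>0$ with the following property. For any $\chi_1,\dots,\chi_m\in\mathfrak X$, given the sorted list of one independent draw from each, $\mathcal A$ returns $\hat F$ with

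$$\Pr\Big[\big\|\hat F-\tfrac1m\textstyle\sum_iF_{\chi_i}\big\|_\infty\ge t/\sqrt m\Big]\le\varkappa_1e^{-\varkappa_2(t-1)^2}\qquad\text{for all }t\ge1.$$

Training takes time at most $m\mathcal B_m$, evaluation takes time at most $\mathcal T_m$, and the model occupies at most $\mathcal S_m$ words.

As in the construction of ZS, one algorithm $\mathcal A$ serves the whole class. We take the parameters to be at least 1, and $\mathcal T_m$ to be nondecreasing.

#### 3.1.2 Proving Distribution Learnability

The hard class of Theorem 3.1 is easy to learn.

**Lemma 3.3.** *For fixed $\alpha$ and $\rho$, equal-width histograms make $\mathfrak X_{\alpha,\rho}$ distribution learnable with $\mathcal T_m=O(1)$, $\mathcal S_m=O(m^{1/(2\alpha)})$ and $m\mathcal B_m=O(m+m^{1/(2\alpha)})$.*

For $\alpha>1/2$, these models have constant evaluation time, sublinear size and linear training time.

### 3.2 The Model Utilization Problem

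A node of an index sees only the keys in some interval. Following ZS, the *closure* $\bar{\mathfrak X}$ consists of $\mathfrak X$ and all distributions obtained by conditioning a member of $\mathfrak X$ on an interval $(l,u)$ of positive mass and applying $x\mapsto(x-l)/(u-l)$. The class $\mathfrak X_{\alpha,\rho}$ equals its closure, since its defining inequality involves only ratios.

## 4 Results

### 4.1 Indexing Dynamic Data

**Theorem 4.1.** *Suppose $\bar{\mathfrak X}$ is distribution learnable. Fix any integer $c\ge1$ and set*

$$Q_n=\min\{\mathcal T_{\sqrt n}\log\log n,\ \log n\},\qquad \mathcal B^*_n=\max_{m\le\sqrt n}\frac{\mathcal B_m}{m^c},\qquad \mathcal S^*_n=\max_{m\le\sqrt n}\frac{\mathcal S_m}{m^c}.$$

*There is a randomized index, which needs to know neither $n$ nor $\delta$, with the following properties.*

1. *For any $\chi_1,\dots,\chi_n\in\mathfrak X$, with probability at least $1-n^{-2}$, every query at every moment takes $O(Q_n)$ time, and the $n$ insertions take $O(Q_n+\mathcal B_n^*)$ amortized time. Both bounds also hold in expectation.*
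2. *On every input, answers are exact, queries take $O(\log n)$ time, insertions take $O(\log n+\mathcal B_n^*)$ amortized time, and the index occupies $O(n\mathcal S_n^*)$ words.*

*The implied constants depend only on $c,\varkappa_1,\varkappa_2$.*

If $\mathcal B_m$ and $\mathcal S_m$ are polynomial, a large enough $c$ makes $\mathcal B^*_n$ and $\mathcal S^*_n$ constant.

In the index of ZS, a node keeps its model until its own size doubles. Children that split in the meantime go into auxiliary binary trees, and searching those trees produces the shift term. We retrain a node whenever one of its children splits. To afford this, we use the small fanout of exponential search trees (Andersson & Thorup, 2007) and train on a small random subsample of the node's keys.

Between retrainings, the boundaries between children do not move. A model therefore only has to predict ranks among the keys present when it was trained. It never has to generalize to later insertions, so their distribution does not matter. The training keys may come from many different distributions, which Definition 3.2 already allows.

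**Corollary 4.2.** *Fix $\alpha\in(0,1)$ and $\rho\ge2^{14}$. For independent keys from $\mathfrak X_{\alpha,\rho}$ with arbitrary shift, there is a linear-space index with $O(\log\log n)$ expected query time and expected amortized insertion time. No index of size at most $n2^{\sqrt{\log n}}$ achieves expected query time $o(\log\log n)$ over this class, even when $\delta=0$.*

### 4.2 Deletions

**Theorem 4.3.** *The index of Theorem 4.1 can also support deletions, each within its query time bound. The deletions may be chosen by an adversary who sees the keys and the index. All other bounds are unchanged, with $n$ the total number of insertions.*

### 4.3 Sorting

Inserting all keys and reading off the list sorts them.

**Corollary 4.4.** *If $\bar{\mathfrak X}$ is distribution learnable with polynomial $\mathcal B_m$, then $n$ independent keys from arbitrary members of $\mathfrak X$ can be sorted in $O(nQ_n)$ expected time and $O(n\log n)$ worst-case time.*

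The corresponding theorem of ZS assumes identically distributed keys.

## 5 Conclusion and Future Work

Under distribution learnability, arbitrary shift adds nothing to the general bound for indexing, and $\log\log n$ is the right bound for constant-time models. Three questions remain. We do not know whether the product $\mathcal T_{\sqrt n}\log\log n$ can be improved in general when $\mathcal T_m$ grows. Our analysis needs independent keys. Finally, our bounds with deletions depend on the number of insertions rather than on the number of surviving keys.

## A Related Work

For static learned indexes, Zeighami & Shahabi (2023) prove $O(\log\log n)$ expected query time, and Croquevielle et al. (2024) prove constant expected time for square-integrable densities. Ferragina & Vinciguerra (2020) and Gæde et al. (2025) give dynamic learned indexes with worst-case guarantees, which are logarithmic or larger in general. Croquevielle et al. (2026) prove a lower bound of $\Omega(\log(n/K))$ for indexes made of $K$ model pieces. That bound becomes trivial at linear space, where Theorem 3.1 still applies.

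Interpolation search trees achieve $O(\log\log n)$ expected search time for a fixed smooth distribution (Mehlhorn & Tsakalidis, 1993; Kaporis et al., 2006). Plain bucketing gives constant expected time for bounded densities (Andersson & Mattsson, 1993). Belazzougui et al. (2011) obtain constant time on smooth inputs with $n^{1+\epsilon}$ bits. Čunát (2015) reduces smooth i.i.d. inputs to van Emde Boas trees, which offers another route to upper bounds for the particular class $\mathfrak X_{\alpha,\rho}$. Theorem 4.1 assumes no smoothness and applies to every learnable class.

Our index combines exponential search trees (Andersson & Thorup, 2007), weight-balanced splitting (Arge & Vitter, 2003), the predict-and-correct routing of ZS, and training on a subsample as in learned sorting (Kristo et al., 2020). The additional step is to show that a learner with only a distributional guarantee can replace the worst-case structure in each node.

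Our lower bound builds on the cell-probe elimination of Pătraşcu & Thorup (2006; 2007). The recursive instances are their idea, as is the choice between publishing frequently read cells and publishing a random sample of cells. Their bound does not directly give ours. Their instances hide keys behind long common prefixes, which violates smoothness, whereas we need keys and queries drawn i.i.d. from a member of a learnable class. We replace the prefixes by slightly biased digits, in the manner of Kahane's (1969) doubling measures. We also keep the query distribution exact through all rounds, using correlated sampling with exponential variables (see Broder, 1997; Li & El Gamal, 2018).

## B Formalized Setup and Operations

*Upper bounds.* We use a RAM in which a key, pointer or counter occupies one word. Arithmetic, rounding, comparisons and drawing a uniform integer take unit time. The resource bounds of $\mathcal A$ hold on every input. As in ZS, space refers to the stored index and excludes the learner's scratch memory.

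*Lower bound.* Keys and queries are truncated to their first $w$ bits. The index stores the keys in $S$ cells in any way, possibly knowing $\chi$. The query algorithm is given $q$ and the index's random bits $\omega$, but not $\chi$. It reads cells adaptively and returns the largest stored key smaller than $q$, or "none". Only reads are charged. Section C.4 shows that the upper bound in Corollary 4.2 also holds for truncated keys.

We use three standard facts.

**(F1)** (Shorack & Wellner, 1986, Section 25.1.) There is an absolute constant $C_0$ such that, if $A$ consists of independent draws from $\chi_1,\dots,\chi_m$, then for all $t\ge0$,
$$\Pr\big[\|F_A-\tfrac1m\textstyle\sum_iF_{\chi_i}\|_\infty\ge t/\sqrt m\big]\le C_0e^{-2t^2}.$$

**(F2)** (Hoeffding, 1963.) The mean of $m$ values sampled without replacement from a 0/1 population differs from the population mean by $\epsilon$ or more with probability at most $2e^{-2m\epsilon^2}$.

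**(F3)** Let $E_z$ be independent rate-one exponential variables and let $p$ be a probability vector. The minimizer of $E_z/p(z)$ has law $p$. The minimum is a rate-one exponential variable, independent of the minimizer.

## C Proofs

### C.1 Proof of Theorem 3.1

We draw $\chi$ at random and bound the average number of reads. In each of $L=\Theta(\log\log n)$ rounds we *publish* a small set of cells. We show that, with constant probability, the query reads a cell first published in that round. Throughout, $n$ is large in terms of $\alpha$, and all $o(1)$ terms are uniform over rounds and indexes.

#### C.1.1 Hard Distributions

Identify a string of base-4 digits with the interval of reals whose expansion begins with it. Fix $\theta\in(0,1/12]$ with $\frac14+\theta\le4^{-\alpha}$. A *tilted digit* with sign $\pm$ has law $(\frac14,\frac14\pm\theta,\frac14\mp\theta,\frac14)$. Its base-4 entropy $h$ satisfies $\frac34<\log_43\le h<1$. Put

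$$\lambda=\log_4n,\qquad \Delta=\lambda^{2/3},\qquad r=\Big\lceil\frac8{1-h}\Big\rceil,\qquad \lambda_i=\frac{\lambda}{r^i},\qquad L=\Big\lfloor\frac13\log_r\lambda\Big\rfloor.$$

Then $\Delta\le\lambda_L<r\Delta$, and each of $w$, $L$ and $S/n$ is at most $4^{o(\Delta)}$. Set $\ell_L=0$ and, for $0\le i<L$,

$$a_i=\lfloor\lambda_i-\lambda_{i+1}\rfloor,\qquad A_i=\lceil a_i/h\rceil,\qquad \ell_i=A_i+\ell_{i+1},\qquad k_i=a_i+\ell_{i+1}.$$

We have $\ell_i\le\lambda_i/h+L\le2\lambda_i$. Also $A_i-a_i\ge(1-h)\lambda_i/2\ge4\lambda_{i+1}\ge\ell_{i+1}$, so $k_i\le A_i$.

**Construction.** The empty string is the only *node* of level 0. Each node $v$ of level $i<L$ receives an independent *label*. The label consists of a uniform type in {flat, tilted} and $A_i$ independent uniform signs. Given that a sample from $\chi$ begins with $v$, it continues as follows.

- If $v$ is flat, the next $a_i$ digits are independent and uniform. The children of $v$ are the strings $vj$ with $|j|=a_i$.
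- If $v$ is tilted, the next $A_i$ digits are independent tilted digits with the signs of $v$. The children are the strings $vj$ with $|j|=A_i$.

Nodes of level $L$ are *leaves*. All digits after a leaf are independent and uniform.

For $v$ of level $i$, let $\Lambda_v$ denote the labels in its subtree, including its own. Let $\mu_v$ be the law of the next $\ell_i$ digits of a sample that begins with $v$. It depends only on $\Lambda_v$. To sample from $\mu_v$, draw a child $vj$ as above, draw $y\sim\mu_{vj}$, and output

$$jy\quad\text{if $v$ is tilted},\qquad\qquad jyu\quad\text{if $v$ is flat},\tag{1}$$

where $u$ is an independent uniform string of length $A_i-a_i$. A tilted digit with a random sign is uniform. Induction from the leaves therefore gives:

$$\text{given the type of $v$, the average of $\mu_v$ over the rest of $\Lambda_v$ is uniform.}\tag{2}$$

**Lemma C.1.** *For every choice of labels, $\chi\in\mathfrak X_{\alpha,2^{14}}$, and each $w$-bit value has probability at most $n^{-3}$.*

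*Proof.* Two adjacent strings of the same length descend from adjacent siblings through the digits 3 and 0 only. These digits always have conditional probability $1/4$. So the two masses differ by a factor of at most $(\frac14+\theta)/(\frac14-\theta)\le2$.

Let $J\subseteq R$ with $|J|>0$, and choose $k$ with $2\cdot4^{-k}\le|R|<8\cdot4^{-k}$. Then $R$ contains one string of length $k$ and meets at most nine. Each of these has mass at most $2^8\chi(R)$. If $|J|>4^{-k}$, then $|J|/|R|>1/8$ and the required inequality is trivial. Otherwise choose $k'\ge k$ with $4^{-k'-1}<|J|\le4^{-k'}$. Then $J$ meets at most two strings of length $k'$, so

$$\chi(J)\le2^9\,4^{-\alpha(k'-k)}\chi(R)\le2^9\,(32|J|/|R|)^\alpha\chi(R).$$

Finally, each digit has conditional probability at most $1/3$. So $\chi$ has no atoms, and a $w$-bit value has probability at most $3^{-\lfloor w/2\rfloor}\le n^{-3}$. ∎

Draw a leaf $V_L$ with probability $\chi(V_L)$. Write its ancestors as $V_0,V_1,\dots$, with $V_{i+1}=V_iJ_i$. Call a level-$i$ node $v$ *small* if $\chi(v)\le4^{\lambda_i+\Delta/2}/n$. For a tilted level-$i$ node $v$ and a string $x$ of length $k_i$, call $(v,x)$ *heavy* if $\chi(vx)\ge4^{5\lambda_{i+1}}/n$.

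**Lemma C.2.** *For each $i\le L$, $V_i$ is small with probability $1-o(1)$. For each $i<L$, the probability that $V_i$ is tilted and does not form a heavy pair with the first $k_i$ digits of $J_i$ is $o(1)$.*

*Proof.* Fix the labels. The quantity $-\log_4\chi(V_i)$ is a sum of one term for each level $t<i$. Given $V_t$, that term has mean $a_t$ or $hA_t$, both within 1 of $\lambda_t-\lambda_{t+1}$, and variance at most $A_t$. The centered terms are martingale differences of total variance at most $2\lambda=o(\Delta^2)$. By Chebyshev's inequality, the sum is within $\Delta/2$ of $\lambda-\lambda_i$ with probability $1-o(1)$. This proves the first claim.

If $V_i$ is tilted, its next $k_i$ digits $x$ likewise add at most $hk_i+\Delta/2$, except with probability $o(1)$. Since $k_i\le\lambda_i+2\lambda_{i+1}$, we then have

$$-\log_4\chi(V_ix)\le\lambda-(1-h)\lambda_i+2\lambda_{i+1}+\Delta\le\lambda-5\lambda_{i+1}.\qquad∎$$

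#### C.1.2 Publishing Cells and Choosing the Query

Let $\zeta$ be an independent infinite string of uniform digits. A string $X$ of length $\ell_0$ stands for the query with expansion $X\zeta$. Let $G$ consist of the labels, the keys, $\omega$ and $\zeta$. Thus $G$ determines the memory.

For $0\le i<L$, let $\xi_i$ consist of independent rate-one exponentials $E_{i,z}$, for $z\in\{1,\dots,S,\bot\}$, and one further uniform variable. The $\xi_i$ are independent of each other and of $G$. Given the labels, $V_L$ is independent of $G$ and of all the $\xi_i$.

We define sets of cells $\emptyset=P_0\subseteq\dots\subseteq P_L$. For each level-$i$ node $v$ we also define a map $\phi_v$ from strings of length $\ell_i$ to strings of length $\ell_0$. At the root it is the identity.

**Round $i$.** Split a string of length $\ell_i$ into a *head* $x$ of length $k_i$ and a *tail* $u$ of length $A_i-a_i$. For each level-$i$ node $v$, of either type, define the following.

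- $g_v(xu)$ is the first cell outside $P_i$ read by the query $\phi_v(xu)$, or $\bot$ if there is none.
- $p_{v,x}$ is the law of $g_v(xu)$ for uniform $u$. A value $z$ is *popular* for $(v,x)$ if $p_{v,x}(z)\ge1/s_i$, where $s_i=4^{3\lambda_{i+1}}$.
- $\psi_v(x)$ is a tail. To choose it, let $z^*$ minimize $E_{i,z}/p_{v,x}(z)$, and use the uniform variable of $\xi_i$ to pick a uniform $u$ with $g_v(xu)=z^*$.

By (F3), for each fixed $v$ and $x$, the tail $\psi_v(x)$ is uniform over the choice of $\xi_i$. For a child $vj$ and a string $y$ of length $\ell_{i+1}$, set

$$e_v(j,y)=\begin{cases}jy&v\text{ tilted},\\ jy\,\psi_v(jy)&v\text{ flat},\end{cases}\qquad\qquad\phi_{vj}(y)=\phi_v(e_v(j,y)).$$

Form $P_{i+1}$ by adding to $P_i$ every cell $z$ with $E_{i,z}\le1/s_i$, and every cell that is popular for some heavy pair of level $i$.

Heavy pairs correspond to disjoint intervals, so there are at most $n4^{-5\lambda_{i+1}}$ of them. Each has at most $s_i$ popular cells. The expected number of cells added is thus at most $S/s_i+s_in4^{-5\lambda_{i+1}}\le2n4^{-2\lambda_{i+1}}$. Hence

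$$\mathbb E|P_i|\le2Ln\,4^{-2\lambda_i}.\tag{3}$$

**The query.** Let $X_L$ be the empty string and $X_i=e_{V_i}(J_i,X_{i+1})$. The query $q$ has expansion $X_0\zeta$. It lies in $V_L$, and $X_0=\phi_{V_i}(X_i)$ for every $i$. So $C_i=g_{V_i}(X_i)$ is the first cell outside $P_i$ that $q$ reads, or $\bot$.

**Lemma C.3.** *Given $(G,\xi_{<i},V_i)$, the string $X_i$ has law $\mu_{V_i}$. For $i<L$, under the same conditioning, $(J_i,X_{i+1})$ is independent of $\xi_i$.*

*Proof.* Use downward induction; the case $i=L$ is trivial. Given $(G,\xi_{\le i},V_i)$, the string $J_i$ has the law prescribed by the label of $V_i$. Given $J_i$ as well, $X_{i+1}\sim\mu_{V_iJ_i}$ by induction. This joint law does not involve $\xi_i$, which proves the independence. If $V_i$ is flat, it follows that $\psi_{V_i}(J_iX_{i+1})$ is uniform given $(G,\xi_{<i},V_i,J_i,X_{i+1})$. For either type, $X_i$ is therefore generated as in (1). ∎

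Taking $i=0$ shows that $q\sim\chi$ given the labels, the keys and $\omega$. So $q$ has exactly the distribution required by the theorem.

#### C.1.3 Counting Reads

Let $Y_i$ consist of $\omega$, $\zeta$, $\xi_{<i}$ and the labels at levels $0,\dots,i-1$. Let $Z_i$ list the contents of $P_1,P_2\setminus P_1,\dots,P_i\setminus P_{i-1}$, each block in address order. By induction, the addresses in each block are determined by $Y_i$ and the earlier blocks. The chain rule gives, in bits,

$$H(Z_i\mid Y_i)\le w\,\mathbb E|P_i|.\tag{4}$$

Moreover, $Y_i$ determines the level-$i$ nodes and their masses, and $(Y_i,Z_i)$ determines their maps $g_v$. Let $B_i$ be the type of $V_i$.

**Lemma C.4.** *For $i<L$, replacing $(B_i,X_i)$ by an independent uniform pair changes the law of $(Y_i,Z_i,V_i,B_i,X_i)$ by $o(1)$ in total variation.*

*Proof.* Condition on $Y_i=y$. The variables $\Lambda_v$ of the level-$i$ nodes are independent. So the mutual informations $I_v=I(\Lambda_v;Z_i\mid Y_i=y)$ sum to at most $H(Z_i\mid Y_i=y)$. The node $V_i$ equals $v$ with probability $\chi(v)$, independently of $Z_i$ and all these labels.

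Condition also on $V_i=v$. By Lemma C.3, the law of $(B_i,X_i)$ given $(\Lambda_v,Z_i)$ depends only on $\Lambda_v$. By (2), its marginal law is uniform. The data processing and Pinsker inequalities bound the conditional total variation distance by $\sqrt{I_v}$.

Now average over $v$ and $y$, treating nodes that are not small separately. By Jensen's inequality, Lemma C.2, (3) and (4), the distance is at most

$$o(1)+\Big(\frac{4^{\lambda_i+\Delta/2}}{n}\,H(Z_i\mid Y_i)\Big)^{1/2}\le o(1)+\big(2wL\,4^{-\Delta/2}\big)^{1/2}=o(1).\qquad∎$$

**Lemma C.5.** *For $i<L$, $\Pr[C_i=\bot]=o(1)$.*

*Proof.* If $C_i=\bot$, then $q$ reads only cells of $P_L$. Put $M=\lceil n4^{-2\lambda_L+\Delta/4}\rceil$ and $N=2wM$. By (3) and Markov's inequality, $|P_L|\le M$ with probability $1-o(1)$.

Fix $\omega$ and the labels. There are at most $(S2^w+1)^M\le2^N$ ways to specify at most $M$ cells and their contents. Each such partial memory determines the set of keys returned by the queries that read no other cell. If the partial memory agrees with the true one, all those keys are stored. By Lemma C.1, any $N$ given distinct values are all stored with probability at most $n^Nn^{-3N}$. By a union bound, with probability $1-o(1)$ the queries that stay inside $P_L$ have at most $N$ distinct answers, counting "none".

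The real queries with a given answer form an interval that contains no sample outside its last $w$-bit value. Divide $[0,1]$ into pieces of mass between $2\ln n/n$ and $4\ln n/n$. With probability $1-o(1)$ every piece contains a sample, and then each such interval has mass $O(\log n/n)$.

On these events, the small leaves that contain a query staying inside $P_L$ have total mass at most

$$N\big(O(\log n/n)+2\cdot4^{\lambda_L+\Delta/2}/n\big)=O(w\,4^{-\Delta/4})=o(1).$$

This set of leaves is determined by $G$ and $\xi_0,\dots,\xi_{L-1}$. Given those variables, $V_L$ is still drawn by mass. Since $q\in V_L$, and $V_L$ is small with probability $1-o(1)$, the lemma follows. ∎

**Lemma C.6.** *For $i<L$, $\Pr[C_i\in P_{i+1}]\ge0.3$.*

*Proof.* Say that round $i$ *succeeds* if $C_i\in P_{i+1}\cup\{\bot\}$. Let $\pi(v,x)$ be the total $p_{v,x}$-mass of the popular values. Let $\bar\pi=\mathbb E\,\pi(V_i,x)$, where $x$ is an independent uniform head. Write $x_i$ for the head of $X_i$.

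*Tilted nodes.* By Lemma C.4, the probability that $V_i$ is tilted and $C_i$ is popular for $(V_i,x_i)$ is at least $\bar\pi/2-o(1)$. Here $x_i$ is a prefix of $J_i$, because $k_i\le A_i$. By Lemma C.2, requiring $(V_i,x_i)$ to be heavy loses only $o(1)$ in probability. The round then succeeds.

*Flat nodes.* Here $x_i=J_iX_{i+1}$. Condition on $(G,\xi_{<i},V_i,x_i)$. By Lemma C.3, $\xi_i$ keeps its original law. By construction, $C_i$ minimizes $E_{i,z}/p_{V_i,x_i}(z)$. By (F3), with probability $(1-\pi(V_i,x_i))(1-1/e)$ the minimizer is not popular and the minimum is at most 1. In that case $E_{i,C_i}<1/s_i$, and the round succeeds. Averaging with Lemma C.4, the probability that $V_i$ is flat and the round succeeds is at least $(1-1/e)(1-\bar\pi)/2-o(1)$.

The two cases sum to at least $(1-1/e)/2-o(1)$, and $(1-1/e)/2>0.31$. Lemma C.5 completes the proof. ∎

Whenever $C_i\in P_{i+1}$, the query reads a cell of $P_{i+1}\setminus P_i$. These sets are disjoint, so the expected number of reads is at least $0.3L=\Omega(\log\log n)$. Some choice of labels attains this average, and its distribution lies in $\mathfrak X_{\alpha,2^{14}}$ by Lemma C.1. This proves Theorem 3.1. ∎

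### C.2 Proof of Lemma 3.3

Let $A$ be the sample and $b=\lceil(\rho\sqrt m)^{1/\alpha}\rceil$. Store $F_A(i/b)$ for $0\le i\le b$, and set $\hat F(x)=F_A(\lfloor bx\rfloor/b)$. This takes $O(m+b)$ time to build, $O(b)$ space and $O(1)$ time to evaluate.

Each $\chi_i$ gives a bin mass at most $\rho b^{-\alpha}\le1/\sqrt m$. So with $\bar F=\frac1m\sum_iF_{\chi_i}$ we have $\|\hat F-\bar F\|_\infty\le\|F_A-\bar F\|_\infty+1/\sqrt m$. By (F1), Definition 3.2 holds with $\varkappa_1=C_0$ and $\varkappa_2=2$. ∎

### C.3 Proof of Theorem 4.1

#### C.3.1 Index Operations

**Parameters.** Let $K=3c+4$ and $W_0=2^{K^2}$. For $j\ge1$ put

$$d_j=2^{\lfloor(\log W_{j-1})/K\rfloor},\qquad W_j=d_jW_{j-1},\qquad m_j=d_j^3.$$

Then $d_j\ge2^K$, $d_{j+1}\ge2d_j$, $d_j^K\le W_{j-1}$ and $\log W_j\ge(1+\frac1{2K})\log W_{j-1}$. We have not optimized constants.

**Tree.** Each inserted key is an *item*. Items are kept in a sorted doubly linked list, and a new item goes before older items of the same value. A leaf (level 0) holds a contiguous run of items. A node of level $j\ge1$ has an array of consecutive level-$(j-1)$ children. Every node records its *weight*, the number of items below it.

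Let $l(v)$ be the value of the first item of $v$, or 0 if $v$ is leftmost on its level. Let $u(v)$ be $l(v')$ for the next node $v'$ on the level, or 1 if there is none. Every item with value in $(l(v),u(v))$ lies below $v$. We call these items the *interior* of $v$.

**Query.** Starting at the root, move to the last child $v$ with $l(v)<q$, and repeat until a leaf is reached. For $q=0$, always take the first child. For $q>0$, every visited node satisfies $l(v)<q\le u(v)$. The leaf contains the last item smaller than $q$, if one exists, and is scanned in constant time.

**Insertions.** Search for the new key, insert it in the leaf found, and update the weights along the path. This never changes the first item of a node that is not leftmost. Then, from the bottom up, split each level-$j$ node on the path whose weight has reached $W_j$. A leaf is split in half. An internal node is split at the child boundary nearest its middle. Splitting the root creates a new root.

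Children weigh less than $W_{j-1}\le W_j/4$, so each half weighs between $W_j/4$ and $3W_j/4$. Thus every non-root node of level $j$ has weight in $[W_j/4,W_j)$, and a node of level $j$ has at most $4d_j$ children. Level $j\ge1$ exists only if $n\ge W_{j-1}$. Hence the height $H$ is $O(\log\log n)$, and

$$m_j\le n^{3/K}\le\sqrt n\quad(1\le j\le H),\qquad\qquad\sum_{j=1}^H\log d_j=O(\log n).\tag{5}$$

**Refresh.** After the splits, we refresh, from the bottom up, each internal node that is new or whose array of children has changed. Both halves of a split node count as new. For such a node $v$ of level $j$, with $l=l(v)$ and $u=u(v)$, do the following.

1. Count the number $k_0$ of items below $v$ with value $l$, and the number $k$ of interior items.
2. If $k<m_j$, set $\hat F=0$. Otherwise choose $m_j$ interior items uniformly without replacement, rescale them by $x\mapsto(x-l)/(u-l)$, and train $\hat F$ on them with $\mathcal A$. Clip its output to $[0,1]$.
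3. For $i=0,\dots,d_j$, store in a table the child that holds item number $iW_{j-1}$ of $v$. Item numbers are clipped to lie between 1 and the weight of $v$.

**Routing.** To find the child for $q>0$, compute

$$\hat r(q)=k_0+k\,\hat F\Big(\frac{q-l}{u-l}\Big).$$

Read table entry $\lfloor\hat r(q)/W_{j-1}\rfloor$ and run exponential search on the children's $l$-values from there. If evaluating $\hat F$ takes more than $\log d_j$ steps, abandon it and use binary search.

Routing is always correct and always takes $O(\log d_j)$ time. By (5), every query takes $O(\log n)$ time.

#### C.3.2 Query Time

Call a refresh at level $j$ *good* if $k<m_j$ or $\|\hat F-F_I\|_\infty\le3/d_j$, where $I$ is the rescaled interior at the time of the refresh.

**Lemma C.7.** *After a good refresh of $v$ and until its next refresh, every query is routed through $v$ in $O(\mathcal T_{m_j})$ time, whatever is inserted in between.*

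*Proof.* During this period $l(v)$, $u(v)$, the array of children and the children's $l$-values do not change. So the correct child for $q\in(l,u]$ is the same as it was at the refresh.

Let $r(q)$ be the number of items of $v$ that were smaller than $q$ at the refresh. The correct child is the one that then held item number $\max\{r(q),1\}$. We have $r(q)=k_0+kF_I(\frac{q-l}{u-l})$. Since $k\le W_j$ and $m_j\le W_{j-1}$, a good refresh gives $|\hat r(q)-r(q)|\le3W_{j-1}$.

The table therefore points to a child that held an item within $4W_{j-1}$ positions of the correct one. Every child weighed at least $W_{j-1}/4$, so the two children are at most 17 positions apart. Exponential search then takes constant time. If the evaluation is abandoned, then $\log d_j\le\mathcal T_{m_j}$, and binary search also meets the bound. ∎

Node boundaries depend on the data, so the keys in an actual node need not be independent given the tree. We avoid conditioning on the tree by treating all possible nodes at once.

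**Lemma C.8.** *There is a constant $C$ such that, with probability at least $1-n^{-2}$, all refreshes at levels with $d_j\ge C\log n$ are good.*

*Proof.* Fix a time $t\le n$, a level $j\le n$, and two boundary indices $a,b$. Each is either a number in $\{1,\dots,t\}$ or a sentinel, with $D_a=0$ or $D_b=1$ respectively. Define an experiment for the tuple $(t,j,a,b)$, whether or not the tree contains a matching node. Let $R=(D_a,D_b)$ and $U=\{i\le t:D_i\in R\}$. If $|U|\ge m_j$, choose a uniform $m_j$-subset $U'\subseteq U$, and train $\hat F$ on the rescaled keys $A$ indexed by $U'$. Let $I$ be the rescaled keys indexed by $U$. The experiment *fails* if $|U|\ge m_j$ and $\|\hat F-F_I\|_\infty>3/d_j$.

Write $d=d_j$. Condition on $D_a$, $D_b$, $U$ and $U'$. Neither $a$ nor $b$ is in $U$, and fixing $U$ imposes a separate condition on each other key. The keys indexed by $U'$ are therefore independent, with laws $\chi_i$ conditioned on $R$. After rescaling, these laws lie in $\bar{\mathfrak X}$. Let $\bar F$ be their average distribution function. Since $\sqrt d/\sqrt{m_j}=1/d$, Definition 3.2 and (F1) give

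$$\Pr\big[\|\hat F-\bar F\|_\infty\ge1/d\big]\le\varkappa_1e^{-\varkappa_2d/4},\qquad\Pr\big[\|\bar F-F_A\|_\infty\ge1/d\big]\le C_0e^{-2d}.$$

Next, condition instead on all the keys. Applying (F2) to the at most $n$ nonempty initial segments of $I$ gives

$$\Pr\big[\|F_A-F_I\|_\infty\ge1/d\big]\le2ne^{-2d}.$$

The experiment fails with probability at most the sum of these three bounds. There are at most $n^2(n+1)^2$ tuples. So for large enough $C$, with probability at least $1-n^{-2}$ no experiment with $d_j\ge C\log n$ fails.

Each actual refresh corresponds to a different tuple, given by its time, its level and its two boundary items. We may therefore let it use the random choices of that tuple's experiment. The refresh is good whenever the experiment does not fail. ∎

On the event of Lemma C.8, the levels with $d_j\ge C\log n$ cost $O(\mathcal T_{\sqrt n}\log\log n)$ in total, by Lemma C.7 and (5). Let $j^*$ be the last level with $d_j<C\log n$, if there is one. Then

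$$\sum_{j\le j^*}\log d_j\le\log W_{j^*}\le(K+1)(\log d_{j^*}+1)=O(\log\log n),$$

which bounds the cost of the remaining levels. So every search takes $O(Q_n)$ time. Outside this event a search takes $O(\log n)$ time, so the bound also holds in expectation.

#### C.3.3 Insertion Time

Apart from splits and refreshes, an insertion costs one search and $O(H)$ further steps.

In a level-$j$ node, we can count the items up to a given value, or fetch an item by its number, by descending and scanning the children's weights. This takes $O(\sum_{i\le j}d_i)=O(d_j)$ time. Drawing and sorting $m_j$ distinct random positions takes $O(m_j\log m_j)$ time. A refresh, together with the array copying that precedes it, therefore costs

$$O(m_jd_j+m_j\mathcal B_{m_j})=O(d_j^{3c+3}\mathcal B_n^*).$$

There are at most $4n/W_j$ splits at level $j$. Each refresh at level $j$ is caused by a split at level $j-1$ or $j$, so there are $O(n/W_{j-1})$ of them. Since $W_{j-1}\ge d_j^{3c+4}$, their total cost on every input is

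$$O\Big(\sum_j\frac n{W_{j-1}}\,d_j^{3c+3}\,\mathcal B_n^*\Big)=O\Big(n\mathcal B_n^*\sum_j\frac1{d_j}\Big)=O(n\mathcal B_n^*).$$

#### C.3.4 Space Overhead

The items and leaves take $O(n)$ words. Level $j\ge1$ has $O(n/W_{j-1})$ nodes, each of size $O(d_j+\mathcal S_{m_j})=O(d_j^{3c}\mathcal S_n^*)$. The same summation gives $O(n\mathcal S_n^*)$. This completes the proof of Theorem 4.1. ∎

### C.4 Proof of Corollary 4.2

The class equals its closure. Lemma 3.3 and Theorem 4.1 with $c\ge1/(2\alpha)$ give the upper bound, and Theorem 3.1 gives the lower bound.

The upper bound also holds for the $w$-bit keys of Theorem 3.1, if we double the number of bins. The truncated keys strictly between two $w$-bit boundaries $l$ and $u$ come from the reals in $[l+2^{-w},u)$. If this interval is nonempty, its length is at least $(u-l)/2$. For a truncated query $q$, the keys in the bin of $q$ that are smaller than $q$ come from a subinterval no longer than one bin. With $2b$ bins, their conditional mass is at most $\rho b^{-\alpha}$. The estimate of Section C.2 thus holds at all truncated queries, which are the only points where a model is evaluated. All arithmetic is on $O(w)$-bit integers. ∎

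### C.5 Proof of Theorem 4.3

A deleted item is marked dead and unlinked from the sorted list. It stays in its leaf and still counts in weights and training samples. The tree and its models are therefore the same as without deletions, and Section C.3 applies however the deletions are chosen. It remains to find the last live item at or before the position returned by a search. Queries, insertions into the list and deletions then proceed from that item.

We use van Emde Boas trees (Cormen et al., 2009, Chapter 20). On a universe of size $d$, such a tree needs $O(d)$ space and initialization time, and supports updates and predecessor queries in $O(\log\log d)$ time. Minimum, maximum, insertion into an empty tree and deletion of the only element take constant time.

Each internal node stores in such a tree the positions of its children that contain a live item. This tree is rebuilt at each refresh, within the cost already charged.

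To find the last live item, first scan the leaf. If that fails, climb until the stored minimum shows a live child to the left. Make one predecessor query there, and descend by maxima. If no such node exists, report "none".

When an item becomes live or dead, update the trees upward from its leaf for as long as the child below changes between having and not having a live item. Every update except possibly the last inserts into an empty tree or deletes an only element.

Both procedures take $O(H+\log\log n)=O(Q_n)$ time. ∎
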